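# How Short Can the Risk Analysis of a Normalized Model Be? One Identity for the Noisy Rayleigh Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

The Noisy Rayleigh Quotient (NRQ) models SGD with weight decay on a scale-invariant loss. The main theorem of the paper that introduced it bounds the risk from below and above in terms of the angular update (AU). We give a short, self-contained proof of this theorem. Both bounds are read off from one exact identity with a free parameter, each by a pointwise inequality, and no stochastic differential equation (SDE) on the sphere is needed. The printed theorem has three misprints, and we show by counterexample that each must be corrected. A second short calculation removes the unknown tail probability from the upper bound when the AU is small relative to the eigengap.

## 1 INTRODUCTION

Normalization makes a loss invariant under rescaling of the weights. Gradient steps then lengthen the weight vector, while weight decay (WD) shortens it. Van Laarhoven (2017) pointed out that these effects can balance. Li et al. (2020) described the balance by coupled equations for the norm and the direction. Wan et al. (2021) studied it under the name Spherical Motion Dynamics (SMD) and measured it by the AU.

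The paper *How Normalization and Weight Decay Can Affect SGD? Insights from a Simple Normalized Model*, cited below as [NRQ], connects SMD to optimization. Its Theorem 1 bounds the risk of a noisy Rayleigh quotient on both sides by functionals of the AU. It starts from the spherical SDE of Li et al. (2020), derives a scalar SDE for the squared overlap with the minimizer, and then estimates the mean overlap. The upper bound involves a tail probability, which [NRQ] controls by a separate Fokker–Planck analysis when the matrix has two distinct eigenvalues.

Similar calculations occur in neighbouring fields. Overlaps with eigenvectors are standard coordinates for online PCA (Li et al., 2017) and spherical Langevin dynamics (Gheissari et al., 2026). The overlap equation is of Wright–Fisher type, for which moment equations are a classical tool (see, e.g., Evans et al., 2007). Escape from saddle points has been analyzed with Lyapunov functions by De Sa et al. (2015) and Li & Erdogdu (2020).

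Our contributions are as follows.

- We derive the norm and overlap equations together, from Itô's formula for the square of a coordinate. This bypasses the spherical SDE.
- We obtain both halves of Theorem 1 of [NRQ] from one identity. The proof uses no comparison theorem, no information about the law of the overlap, and no lemma of [NRQ].
- We prove an upper bound without the tail probability. It allows any number of distinct eigenvalues and any initial direction.

The integrating factors and the threshold $\xi$ already appear in the statement in [NRQ], and the credit for them belongs there. The version of [NRQ] available to us omits its proof appendix, and we know of no other proof. Our comparison is therefore with the route in its main text. We cannot say how much the final estimates overlap with that appendix.

## 2 NOISY RAYLEIGH QUOTIENT

### 2.1 PROBLEM SET UP

Let $p\ge2$ and consider the objective $\mathcal L(X)=X^TAX/(2X^TX)$ on $\mathbb R^p\setminus\{0\}$. Fix a learning rate $\eta>0$, a WD factor $\lambda>0$ and a starting point $X_0\neq0$. We keep both assumptions of [NRQ].

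**Assumption 1.** $A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1<a_2\le\dots\le a_p$. We write $\gamma=a_2-a_1$.

**Assumption 2.** Before projection, the gradient noise has covariance $\sigma^2I$, where $\sigma>0$.

Put $\tilde X_t=X_t/\|X_t\|$ and $P_t=I-\tilde X_t\tilde X_t^T$. The continuous-time model is

$$dX_t=-\eta\Big(\frac{P_tA\tilde X_t}{\|X_t\|}+\lambda X_t\Big)dt+\frac{\eta\sigma}{\|X_t\|}P_t\,dB_t,\tag{1}$$

where $B$ is a standard Brownian motion in $\mathbb R^p$. Define

$$M_t=\|X_t\|^2,\qquad h_t=\frac{\eta}{M_t},\qquad L_t=\tilde X_t^TA\tilde X_t,\qquad f_t=(\tilde X_t^{(1)})^2 .$$

These are the normalizations of $M_t$ and $L_t$ required by the norm equation and the loss inequality in [NRQ]. The **risk** is $r_t=1-\mathbb Ef_t$. The **AU** $\Delta_t\ge0$ is defined by

$$\Delta_t^2=\lim_{\tau\downarrow t}\frac{\mathbb E_t\|\tilde X_\tau-\tilde X_t\|^2}{\tau-t}.$$

Since $L_t-a_1=\sum_{i\ge2}(a_i-a_1)(\tilde X_t^{(i)})^2$, we have

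$$0\le f_t\le1,\qquad \gamma(1-f_t)\le L_t-a_1\le(a_p-a_1)(1-f_t).\tag{2}$$

### 2.2 EVOLUTION OF THE NORM AND THE OVERLAP

**Lemma 1.** *Equation (1) has a global solution. Its norm and AU are deterministic:*

$$M_t^2=M_*^2+e^{-4\lambda\eta t}(M_0^2-M_*^2),\qquad M_*^2=\frac{(p-1)\sigma^2\eta}{2\lambda},\qquad \Delta_t=\sqrt{p-1}\,\sigma h_t.\tag{3}$$

*With $c=2$, the overlap satisfies*

$$df_t=\big[c\,h_t(L_t-a_1)f_t+\sigma^2h_t^2(1-pf_t)\big]dt+dN_t,\tag{4}$$

*where $N$ is a continuous martingale with $N_0=0$ and $d\langle N\rangle_t=4\sigma^2h_t^2f_t(1-f_t)\,dt$.*

Appendix A contains the calculation.

*Remark 1.* Theorem 1 of [NRQ] is stated for its equation 16, which is (4) with $c=1$. The model (1) gives $c=2$, while the exponents printed in that theorem correspond to $c=\eta$. We cover all three by allowing any $c>0$. From here on, only (2)–(4) are assumed.

## 3 ANALYTICAL RESULTS ON THE RISK OF NRQ

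For $k\ge0$, define

$$\Gamma_k(t)=\int_0^t\Big[\frac{ck}{\sqrt{p-1}\,\sigma}\Delta_\tau+\frac{p}{p-1}\Delta_\tau^2\Big]d\tau=\int_0^t\big[ckh_\tau+p\sigma^2h_\tau^2\big]d\tau.\tag{5}$$

**Theorem 1** (Theorem 1 of [NRQ], with misprints corrected). *Let $\xi\in(0,1)$ and $\varepsilon(t)=\mathbb P(f_t<\xi)$. Put $G_1=\Gamma_{a_p-a_1}$ and $\tilde G_1=\Gamma_{\xi(a_2-a_1)}$. For every $t\ge0$,*

$$r_t\ge e^{-G_1(t)}\Big[1-f_0+\int_0^t\Delta_\tau^2\,e^{G_1(\tau)}d\tau\Big]\tag{6}$$

*and*

$$r_t\le e^{-\tilde G_1(t)}\Big[1-f_0+\int_0^t\Big(\frac{c(a_2-a_1)\xi\,\varepsilon(\tau)}{\sqrt{p-1}\,\sigma}\Delta_\tau+\Delta_\tau^2\Big)e^{\tilde G_1(\tau)}d\tau\Big].\tag{7}$$

Appendix B gives the proof. The only nonlinear term in the drift (4) is $(L_t-a_1)f_t$. We replace it by $k(1-f_t)$ and keep the error exactly. For $k=a_p-a_1$ the error is never negative. For $k=\xi\gamma$ it can be positive only when $f_t<\xi$.

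*Remark 2.* The printed statement differs from (5)–(7) in three places.

1. It has $\eta$ in place of $c$, although $\Delta_\tau$ already contains the learning rate.
2. It has $\varepsilon(t)$ in place of $\varepsilon(\tau)$.
3. The exponent inside the integral in (7) has a minus sign.

Appendix D shows that each of these, taken alone, makes the theorem false. It also proves each bound with the printed factor $\eta$ in the whole range of $\eta$ where that version holds for all models.

*Remark 3.* The proof uses neither the formula for $M_t$ nor the quadratic variation of $N$. It therefore applies to any positive, continuous, deterministic $h_t$. It also allows $\xi\varepsilon(\tau)$ in (7) to be replaced by the smaller quantity $\mathbb E[(1-f_\tau)(\xi-f_\tau)_+]$.

### 3.1 REMOVING THE TAIL PROBABILITY

The bound (7) is explicit only once $\varepsilon$ has been estimated. A different test function avoids this step. By (3), the AU is bounded by $\bar\Delta=\max\{\Delta_0,\sqrt{2\lambda\eta}\}$.

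**Theorem 2.** *Let*

$$\rho=\frac{5\sqrt{p-1}\,\sigma\bar\Delta}{c\gamma},\qquad \delta=\frac{\rho}{p-1}.$$

*If $\rho<1$, then for every $f_0\in[0,1]$ and $t\ge0$,*

$$r_t\le(1+\delta)\Big[\frac{1-f_0}{f_0+\delta}\exp\Big(-\frac{1-\rho}{\rho}\int_0^t\Delta_\tau^2\,d\tau\Big)+\frac{\rho}{1-\rho}\Big].\tag{8}$$

The proof, in Appendix C, uses the function $(1-f)/(f+\delta)$. Up to an affine change and the choice of $\delta$, this is the regularized overlap that De Sa et al. (2015) used for a stochastic power method. It is finite at $f=0$, so (8) also covers trajectories started at a saddle point.

### 3.2 EQUILIBRIUM STATE OF SMD

When $M_0=M_*$, the AU equals $\sqrt{2\lambda\eta}$ at all times, and the bounds simplify.

**Corollary 1** (Risk in equilibrium). *Suppose that $M_0=M_*$ and that $\theta=\sqrt{p-1}\,\sigma\sqrt{2\lambda\eta}/c$ is at most $\gamma/15$. Then*

$$\liminf_{t\to\infty}r_t\ge\frac{\theta}{a_p-a_1+2\theta},\qquad r_t\le\frac{10\,\theta}{\gamma}+C\exp\Big(-\frac{2c\gamma\sqrt{2\lambda\eta}}{15\sqrt{p-1}\,\sigma}\,t\Big),$$

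*where $C=(1+\delta)(1-f_0)/(f_0+\delta)$.*

This is also proved in Appendix C. Both the long-run risk and the guaranteed convergence rate are of the order of the AU. This is the trade-off identified in [NRQ]. The constants here are weaker, but no hypothesis on the tail probability is needed.

## 4 CONCLUSION

The two risk bounds for NRQ are two instances of one first-moment identity, and the drift in that identity can be computed directly in the original coordinates. For small AU, one more test function gives an explicit upper bound without a stationary distribution or a mixing estimate. All of these results concern the continuous-time model with isotropic noise.

## REFERENCES

- [NRQ] *How Normalization and Weight Decay Can Affect SGD? Insights from a Simple Normalized Model.* Manuscript.
- C. De Sa, K. Olukotun and C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. ICML, 2015.
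- S. N. Evans, Y. Shvets and M. Slatkin. Non-equilibrium theory of the allele frequency spectrum. *Theoretical Population Biology*, 2007. arXiv:q-bio/0604010.
- R. Gheissari, C. Grant and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008, 2026.
- C. J. Li, M. Wang, H. Liu and T. Zhang. Diffusion approximations for online principal component estimation and global convergence. NeurIPS, 2017. arXiv:1808.09645.
- M. B. Li and M. A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. arXiv:2010.11176, 2020.
- Z. Li, K. Lyu and S. Arora. Reconciling modern deep learning with traditional optimization analyses: the intrinsic learning rate. NeurIPS, 2020. arXiv:2010.02916.
- T. van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.
- R. Wan, Z. Zhu, X. Zhang and J. Sun. Spherical Motion Dynamics: learning dynamics of normalized neural network using SGD and weight decay. NeurIPS, 2021.

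## A PROOF OF LEMMA 1

The coefficients of (1) are smooth away from the origin, so a unique local solution exists. Drop the time index and write $x_i=X^{(i)}$. Since $PA\tilde X=(A-LI)\tilde X$ and $(PP^T)_{ii}=1-x_i^2/M$, Itô's formula gives

$$d(x_i^2)=\big[2h(L-a_i)x_i^2-2\lambda\eta x_i^2+\sigma^2h^2(M-x_i^2)\big]dt+2\sigma h\sqrt M\,x_i(P\,dB)_i.\tag{9}$$

Sum over $i$. Because $\sum_i(L-a_i)x_i^2=0$ and $X^TP=0$,

$$dM=\big[(p-1)\sigma^2h^2-2\lambda\eta\big]M\,dt.\tag{10}$$

Thus $(M^2)'=2(p-1)\sigma^2\eta^2-4\lambda\eta M^2$, which gives the formula for $M_t$ in (3). In particular $M_t$ stays between $M_0$ and $M_*$, so the solution is global.

Since $M$ has finite variation, the ordinary quotient rule applies to $f=x_1^2/M$. By (9) and (10),

$$df=\big[2h(L-a_1)f+\sigma^2h^2(1-f)-(p-1)\sigma^2h^2f\big]dt+2\sigma h\tilde X^{(1)}(P\,dB)_1.$$

This is (4) with $c=2$. The last term has a bounded integrand, so it defines a martingale. Its quadratic variation has density $4\sigma^2h^2f(1-f)$.

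Finally, $\tilde X=X/\sqrt M$ has bounded drift and diffusion matrix $\sigma hP$. The Itô isometry gives $\Delta^2=\sigma^2h^2\operatorname{Tr}P=(p-1)\sigma^2h^2$. ∎

## B PROOF OF THEOREM 1

For $k\ge0$ put $D_k=k(1-f)-(L-a_1)f$. Using $\Delta^2=(p-1)\sigma^2h^2$ and (5), rewrite (4) as

$$d(1-f)=\big[\Delta^2-\Gamma_k'\,(1-f)+chD_k\big]dt-dN.$$

The drift is bounded on finite time intervals and $h$ is deterministic. Taking expectations gives $r'+\Gamma_k'r=\Delta^2+ch\,\mathbb ED_k$, that is,

$$e^{\Gamma_k(t)}r_t=1-f_0+\int_0^t\big(\Delta_\tau^2+ch_\tau\,\mathbb ED_k(\tau)\big)e^{\Gamma_k(\tau)}d\tau.\tag{11}$$

By (2),

$$D_{a_p-a_1}\ge(a_p-a_1)(1-f)^2\ge0,\qquad D_{\xi\gamma}\le\gamma(1-f)(\xi-f)\le\gamma\xi\,\mathbf 1_{\{f<\xi\}}.$$

Substituting the first inequality into (11) gives (6). Substituting the second, with $h=\Delta/(\sqrt{p-1}\,\sigma)$, gives (7). ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 1

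**Theorem 2.** Put $s=\sigma^2h^2$. The definitions of $\rho$ and $\delta$ give

$$\frac{s}{\delta}=\frac{\Delta^2}{\rho},\qquad \frac{5s}{\delta}=c\gamma h\,\frac{\Delta}{\bar\Delta}\le c\gamma h.$$

Hence, by (2), the drift $b$ of $f$ in (4) satisfies

$$b\ge s(1-f)\Big(1+\frac{5f}{\delta}\Big)-\Delta^2f.$$

Let $V(f)=(1-f)/(f+\delta)$. Then

$$V+1=\frac{1+\delta}{f+\delta},\qquad V'=-\frac{1+\delta}{(f+\delta)^2}<0,\qquad V''=-\frac{2V'}{f+\delta}.$$

By Itô's formula, the drift of $V(f_t)$ is

$$\begin{aligned}
V'\Big[b-\frac{4sf(1-f)}{f+\delta}\Big]
&\le V'\Big[\frac{s}{\delta}(1-f)(f+\delta)-\Delta^2f\Big]\\
&=-(1+\delta)\frac{\Delta^2}{\rho}V+\Delta^2\frac{f}{f+\delta}(V+1)\\
&\le\Delta^2(1-KV),
\end{aligned}$$

where $K=(1-\rho)/\rho>0$. The first step uses $1/(f+\delta)\le1/\delta$.

Since $V'$ is bounded on $[0,1]$, the stochastic integral has mean zero. It follows that $\big(\mathbb EV(f_t)-1/K\big)\exp\big(K\int_0^t\Delta_\tau^2\,d\tau\big)$ is nonincreasing, so

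$$\mathbb EV(f_t)\le V(f_0)\exp\Big(-K\int_0^t\Delta_\tau^2\,d\tau\Big)+\frac1K.$$

The inequality $1-f\le(1+\delta)V(f)$ now gives (8). ∎

**Corollary 1.** With constant AU, the right side of (6) tends to $\theta/\big(a_p-a_1+\frac{p}{p-1}\theta\big)$. Since $p/(p-1)\le2$, the lower bound follows.

For the upper bound, $\delta\le\rho=5\theta/\gamma\le1/3$. Hence $(1+\delta)\rho/(1-\rho)\le2\rho$ and $(1-\rho)/\rho\ge2/(3\rho)$. Substitute these into (8). ∎

## D THE THREE CORRECTIONS ARE NECESSARY

Take $p=2$, $A=\operatorname{diag}(0,1)$, $M_0=\eta$ and $\lambda=\sigma^2/(2\eta)$. Then $h_t=1$ and $\Delta_t=\sigma$, and (4) reads

$$df=\big[cf(1-f)+\sigma^2(1-2f)\big]dt+dN,\qquad \mathbb EN_t^2\le\sigma^2t.$$

Such a process exists for every $c>0$, by Lemma 1 applied to the matrix $cA/2$.

Let $\phi$ solve $\phi'=c\phi(1-\phi)$ with $\phi_0=f_0\in(0,1)$. Grönwall's inequality gives $\mathbb E|f_t-\phi_t|\le(\sigma^2t+\sigma\sqrt t)e^{ct}$. So, for fixed $t$ and $\sigma\to0$,

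$$r_t\to\frac{1-f_0}{1-f_0+f_0e^{ct}},\qquad\text{and}\qquad\varepsilon(t)\to0\ \text{ if }\phi_t>\xi.\tag{12}$$

**The factor $\eta$.** Replace $c$ by $\eta$ in (5)–(7), leaving (4) unchanged. Inside the parentheses in (11), $c$ becomes $\eta$ and the extra term $(\eta-c)h\,\mathbb E[(L-a_1)f]$ appears. This term is nonnegative if $\eta\ge c$ and nonpositive if $\eta\le c$. So Appendix B still proves the lower bound when $\eta\ge c$ and the upper bound when $\eta\le c$.

These ranges are exact.

- If $\eta<c$, the lower bound tends to $(1-f_0)e^{-\eta t}$ as $\sigma\to0$. This contradicts (12) for large $t$.
- If $\eta>c$, choose $c/\eta<\xi<f_0$. By dominated convergence the upper bound tends to $(1-f_0)e^{-\eta\xi t}$. This also contradicts (12) for large $t$.

**The argument of $\varepsilon$.** Take $f_0=1/17$, $\xi=1/4$ and $e^{ct}=16$. Then $\phi_t=1/2$, so $r_t\to1/2$ and $\varepsilon(t)\to0$ as $\sigma\to0$. With $\varepsilon(t)$ in place of $\varepsilon(\tau)$, the right side of (7) would tend to $\frac{16}{17}\cdot16^{-1/4}=\frac{8}{17}<\frac12$.

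**The sign of the exponent.** Fix $\sigma>0$. With $e^{-\tilde G_1(\tau)}$ inside the integral, the right side of (7) would tend to $0$ as $t\to\infty$. However, (6) gives $\liminf_{t\to\infty}r_t\ge\sigma^2/(c+2\sigma^2)>0$. ∎
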